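\documentclass{article}
\usepackage[a4paper, total={6.6in, 9.6in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Law}{\operatorname{Law}}

\title{Sharp Quantitative Weak Convergence for Discrete Stochastic Processes with Degenerate and Heavy-Tailed Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the $W_2$ distance between the invariant distribution of a Langevin-like chain with non-Gaussian, position-dependent noise and that of its limiting diffusion. We assume that the chain contracts in $W_2$, that its coefficients are Lipschitz, and that the noise has a moment of order $\alpha>2$. The noise covariance may be singular and of varying rank, and neither invariant distribution needs a density. In dimension $d$ and with step size $\delta$, the distance is $O((d\delta)^{1/2-1/\alpha})$. For every finite $\alpha$, this is the exact worst-case order in both $d$ and $\delta$. For bounded noise in fixed dimension we obtain the optimal rate $\sqrt\delta$. Under the assumptions of Cheng, Bartlett and Jordan, our result lowers their iteration complexity from $\tilde O(d^7/\epsilon^2)$ to $\tilde O(d/\epsilon^2)$, and their regularity assumption on the invariant density is not needed.
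\end{abstract}

\section{Introduction}

A stochastic gradient method with a constant step size does not converge to a point. Its iterates settle into a distribution, which is usually described by replacing the gradient noise with Brownian motion. Quantitative justifications of this replacement typically need the noise to be light-tailed and to act in every direction. Gradient noise can fail on both counts. For instance, with $n\le d$ data points in dimension $d$, its covariance is singular everywhere.

We study processes of the form
\begin{equation}\label{e:chain}
x_{k+1}=x_k-\delta\nabla U(x_k)+\sqrt{2\delta}\,T_{\eta_k}(x_k),
\end{equation}
where $U:\R^d\to\R$ is a potential, the $\eta_k$ are iid, and $T_\eta$ is a random vector field with mean zero. The corresponding SDE is
\begin{equation}\label{e:sde}
dx(t)=-\nabla U(x(t))\,dt+\sqrt2\,\sigma_{x(t)}\,dB_t,\qquad
\sigma_x:=\big(\E\,T_\eta(x)T_\eta(x)^T\big)^{1/2}.
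\end{equation}
Let $\hat p$ and $p^*$ be their invariant distributions. Cheng, Bartlett and Jordan \cite{cbj} showed that a contractive chain \eqref{e:chain} comes within $\epsilon$ of $p^*$ in $W_2$ after $\tilde O(d^7/\epsilon^2)$ steps. They require bounded third derivatives of $U$ and $T_\eta$ and an almost sure growth bound on the noise. They also require a positive density $p^*$ with $\nabla^3\log p^*$ bounded, a condition on the unknown limit that can fail when $\sigma_x$ is singular. We remove all of these requirements and determine the resulting rate.

\begin{theorem}[Informal]
Suppose that \eqref{e:chain} contracts in $W_2$, that $\nabla U$ and $T_\eta$ are Lipschitz, and that $\E|T_\eta(x)|^\alpha\le M^\alpha$ for all $x$ and some $\alpha>2$. Then, with no lower bound on $\sigma_x$,
\[
W_2(\hat p,p^*)\lesssim \sqrt{\min\{\alpha,d\}}\;M\,(d\delta)^{\frac12-\frac1\alpha}.
\]
Bounded noise corresponds to $\alpha=\infty$. For every $\alpha$ there are processes in this class with $W_2(\hat p,p^*)\gtrsim M(d\delta)^{\frac12-\frac1\alpha}$.
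\end{theorem}

The proof uses no regularity of $p^*$ and no smoothing property of \eqref{e:sde}. It takes the regularity it needs from the chain, in three steps.
\begin{enumerate}
\item An entropy balance shows that one step of \eqref{e:chain}, with $\eta$ held fixed, changes $\hat p$ by only $O(d\delta)$ in relative entropy, on average over $\eta$.
\item A fraction of a step can change $\hat p$ much more, for example when $\hat p$ is concentrated near a lattice. We convolve $\hat p$ with a band-limited kernel of width about $\sqrt\delta$. The sampling theorem then recovers fractional steps from whole steps.
\item The convolved distribution is exactly stationary for a diffusion whose coefficients are averages over fractional steps. By the first two steps, these coefficients are close in $L^2$ to those of \eqref{e:sde}. A coupling of the two diffusions finishes the proof.
\end{enumerate}

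\section{Related Work}

The closest work is \cite{cbj}, whose setting and contraction assumption we keep. Besides the $d^7$ bound above, it proves a $d^3$ bound for bounded, isotropic noise that does not depend on position. Cheng, Yin, Bartlett and Jordan \cite{cybj} allow nonconvex $U$ and obtain the rate $\tilde O(\delta^{1/8})$ in $W_1$, for noise that is bounded and uniformly elliptic. Bonis \cite{bonis22} proves a general steady-state bound in $W_2$. For bounded increments of size $\sqrt\delta$ it is of order $\sqrt\delta\log(1/\delta)$, with a constant that depends on $d$. It requires a reversible diffusion with smooth coefficients, a positive definite diffusion matrix and a curvature condition. Neither of these two results covers singular covariance or polynomial tails. On the other hand, both allow some nonconvexity, which we do not.

For sums of $k$ iid vectors of norm at most $\beta$, Zhai \cite{zhai} showed that the $W_2$ rate in the Central Limit Theorem is $\beta\sqrt{d/k}$ up to a logarithm. The logarithm was reduced in \cite{emz}, and removed by Bonis \cite{bonis20} for isotropic vectors and by Fang, Su, Wang and Wang \cite{fang} for arbitrary covariance. A separate line of work approximates rescaled stochastic approximation iterates by a Gaussian, at rate $\sqrt\delta$ or close to it, and allows Markovian noise \cite{wang,zhangxie,seo}. In all of these results the limit is Gaussian, whereas $p^*$ is in general known only implicitly.

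Our ingredients have well-known precedents. The quantity in the first step is the Furstenberg entropy \cite{furstenberg}. Bounds on it through Lyapunov exponents go back to Ledrappier \cite{ledrappier} and Baxendale \cite{baxendale}, and a Fisher information version for degenerate diffusions appears in \cite{bbps}. Lemma~\ref{l:entropy} is a bound of this kind, which we prove in the form we need. Smoothing by a band-limited kernel is the classical device of Esseen \cite{esseen}. Viewing a distribution as the invariant law of a perturbed diffusion is the idea behind Stein kernel bounds \cite{lnp,fathi}. What we add is the passage from whole steps to fractional steps (Lemma~\ref{l:fraction}) and its use to turn an entropy bound into a diffusion approximation (Theorem~\ref{t:structure}).

\section{Definitions and Assumptions}

Define the increment and the transition map by
\[
h_\eta(x):=-\delta\nabla U(x)+\sqrt{2\delta}\,T_\eta(x),\qquad F_\eta(x):=x+h_\eta(x).
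\]
Let $\Phi_\delta(p)$ be the law of $F_\eta(x)$ when $x\sim p$ is independent of $\eta$, and let $p_k=\Phi_\delta^k(p_0)$ be the law of $x_k$. Let $\mathcal P_2$ be the set of distributions on $\R^d$ with finite second moment.

\begin{assumption}\label{a:lip}
The map $(\eta,x)\mapsto T_\eta(x)$ is measurable, and there is an $L>0$ with $L\delta\le 1/16$ such that:
\begin{enumerate}
\item $\nabla U$ is $L$-Lipschitz;
\item $T_\eta$ is $\sqrt L$-Lipschitz for almost every $\eta$;
\item $\E\,T_\eta(x)=0$ and $\E|T_\eta(x)|^2<\infty$ for all $x$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{a:contract}
There is a $\lambda>0$ such that $W_2(\Phi_\delta(p),\Phi_\delta(p'))\le e^{-\lambda\delta}W_2(p,p')$ for all $p,p'\in\mathcal P_2$.
\end{assumption}

Assumption~\ref{a:contract} is Assumption 5 of \cite{cbj}. We need it only at the step size in use. We write $\kappa:=L/\lambda$.

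Under Assumption~\ref{a:lip}, the Lipschitz constant of $h_\eta$ is at most
\begin{equation}\label{e:theta}
L\delta+\sqrt{2L\delta}\le\vartheta:=2\sqrt{L\delta}\le 1/2 .
\end{equation}
Applying Assumption~\ref{a:contract} to two point masses and comparing means gives $1-L\delta\le e^{-\lambda\delta}$. Hence $\lambda\delta\le 2L\delta\le1/8$, so
\begin{equation}\label{e:kappa}
\kappa\ge1/2,\qquad e^{-2\lambda\delta}\le1-\lambda\delta .
\end{equation}

\subsection{Basic Notation}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$ for both of their inner products. The letters $C$ and $c$ denote positive absolute constants whose values may change between lines. The pushforward of $\mu$ by $F$ is $F_\#\mu$. The entropy of a density $\rho$ is $\Ent(\rho)=-\int\rho\log\rho$.

The Hellinger distance is defined by $H^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$. It is a metric, and it does not increase when one Markov kernel is applied to both arguments. Its square is jointly convex and is at most the relative entropy $\KL(\mu\|\mu')$.

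\section{Main Results and Discussion}

We begin with noise that does not depend on position, where we prove a lower bound. We then show that the same rate is attained for general noise.

\subsection{Homogeneous Noise}

Let $U(x)=|x|^2/2$ and $T_\eta(x)=T_\eta$, with $T_\eta$ centered and square integrable. For $\delta\le1/16$, both assumptions hold with $L=\lambda=1$.

\begin{theorem}\label{t:lower}
Let $U(x)=|x|^2/2$, $M>0$, $\alpha\in(2,\infty]$ and $d\delta\le1/16$. There is a centered homogeneous noise with $\|T_\eta\|_{L^\alpha}\le M$ for which
\[
W_2(\hat p,p^*)\ge\frac{M}{26}\,(d\delta)^{\frac12-\frac1\alpha}.
\]
For $\alpha=\infty$, the noise does not depend on $\delta$.
\end{theorem}

\subsubsection{Relation to the Central Limit Theorem}

Here $\hat p$ is the law of a geometrically weighted sum with about $k=1/\delta$ significant terms, and $p^*$ is Gaussian. For $\alpha=\infty$, Theorem~\ref{t:lower} is the analogue of the lower bound $\beta\sqrt{d/k}$ of \cite{zhai}. For finite $\alpha$ we use rare jumps along the coordinate axes, much as in \cite[Remark 2.2]{fang}. The jump probability depends on $\delta$, so the bound describes the worst case over the class. For isotropic sums, four moments already give the rate $1/\sqrt k$ \cite{bonis20}. Theorem~\ref{t:lower} shows that no finite moment gives this rate uniformly over all covariances.

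\subsection{Inhomogeneous Noise}

\subsubsection{A motivating example}

Let $U=\frac1n\sum_{i=1}^nU_i$, where each $U_i$ is $m$-strongly convex with $L$-Lipschitz gradient. Let $\eta$ be uniform on $\{1,\dots,n\}$, and let $T_\eta=a(\nabla U-\nabla U_\eta)$ for a noise level $a>0$. The choice $a=\sqrt{\delta/2}$ gives stochastic gradient descent. Suppose that $a^2\le m/(4L^2)$ and $L\delta\le1/16$. Then $T_\eta$ has Lipschitz constant at most $aL\le\sqrt L$, and
\[
\E|F_\eta(x)-F_\eta(y)|^2\le\big((1-m\delta)^2+2\delta a^2L^2\big)|x-y|^2\le e^{-m\delta}|x-y|^2 .
\]
Both assumptions therefore hold, with $\lambda=m/2$.

In this example $\sigma_x$ has rank at most $n-1$. For a ridge-regularized linear model with $n<d$, both $\hat p$ and $p^*$ are supported on the span of the data, so they have no density. For the squared hinge loss, $T_\eta$ is not differentiable and the rank of $\sigma_x$ can change with $x$. Our main theorem applies in all of these cases.

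\subsubsection{Convergence rates}

For $\alpha\in(2,\infty]$ and $M\ge0$, define
\begin{equation}\label{e:Delta}
\Delta:=\sqrt{\min\{\alpha,d\}}\;\frac{M}{\sqrt L}\,(dL\delta)^{\frac12-\frac1\alpha}.
\end{equation}

\begin{theorem}\label{t:main}
Under Assumptions~\ref{a:lip} and~\ref{a:contract}, the processes \eqref{e:chain} and \eqref{e:sde} have unique invariant distributions $\hat p$ and $p^*$ in $\mathcal P_2$. Let $\alpha\in(2,\infty]$, and suppose that $\|T_\eta(X)\|_{L^\alpha}\le M$ when $X\sim\hat p$ is independent of $\eta$. Then
\begin{equation}\label{e:main1}
W_2(\hat p,p^*)\le C\kappa\Delta .
\end{equation}
Moreover, for every $p_0\in\mathcal P_2$ and every $k$,
\begin{equation}\label{e:main2}
W_2(p_k,p^*)\le e^{-\lambda\delta k}W_2(p_0,p^*)+C\kappa\Delta .
\end{equation}
\end{theorem}

The moment condition holds in particular if $\|T_\eta(x)\|_{L^\alpha}\le M$ for all $x$. For each finite $\alpha$, the bound \eqref{e:main1} matches Theorem~\ref{t:lower} up to the factor $C\sqrt\alpha$, for all $M$ and all $d\delta\le1/16$. Taking $\alpha=\log\frac1{dL\delta}$, so that $(dL\delta)^{-1/\alpha}=e$, gives the bounded case.

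\begin{corollary}\label{c:bounded}
Suppose that Assumptions~\ref{a:lip} and~\ref{a:contract} hold, that $|T_\eta(x)|\le\beta$, and that $dL\delta\le1/16$. Then
\[
W_2(\hat p,p^*)\le C\kappa\beta\sqrt{d\delta}\,\sqrt{\min\Big\{d,\ \log\frac1{dL\delta}\Big\}} .
\]
\end{corollary}

Theorem 2 of \cite{cbj} concerns homogeneous noise with $\beta=\sqrt L$, $\sigma_x=I$ and $m$-strongly convex $U$, so that $\lambda=m$. In that case Corollary~\ref{c:bounded} replaces the factor $d^3$ in the step size and the number of steps by $d\min\{d,\log\frac1{dL\delta}\}$.

Theorem 3 of \cite{cbj} lets the noise grow linearly. The hypotheses on $U$ and $T_\eta$ in the next result are a subset of the ones made there.

\begin{theorem}\label{t:growth}
Suppose that Assumptions~\ref{a:lip} and~\ref{a:contract} hold, that $\nabla U(0)=0$, and that for all $x$,
\begin{equation}\label{e:growth}
|T_\eta(x)|\le\sqrt L\,(|x|+1)\ \text{ a.s.},\qquad \sigma_x^2\preceq c_\sigma^2I .
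\end{equation}
Let $\ell:=\log\frac1{L\delta}$. If $L\delta\le c/\kappa^2$, then
\[
W_2(\hat p,p^*)\le C\kappa\Big(\kappa+c_\sigma\sqrt{\ell/\lambda}\Big)\sqrt{dL\delta\,\min\{d,\ell\}} .
\]
Consequently, for $\epsilon\in(0,1)$, we have $W_2(p_k,p^*)\le\epsilon$ with $\delta=\tilde\Theta(\epsilon^2/d)$ and $k=\tilde O(d/\epsilon^2)$. The notation hides a polynomial in $L,1/\lambda,c_\sigma$ and logarithms of these, $d$, $1/\epsilon$ and $W_2(p_0,p^*)$.
\end{theorem}

\begin{remark}
As in \cite{cbj}, the constants $L,\lambda,c_\sigma$ may depend on $d$ in a given application. The improvement from $d^7$ to $d$ is at equal values of these constants. The step size $\epsilon^2/d$ is optimal up to logarithms: the noise of Theorem~\ref{t:lower} with $\alpha=\infty$ and $M=1$ satisfies \eqref{e:growth} with $L=\lambda=c_\sigma=1$.
\end{remark}

\section{Proof of Main Theorems}

\subsection{Proof of Results for Homogeneous Noise}

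\begin{proof}[Proof of Theorem~\ref{t:lower}]
Let $w=1$ if $\alpha=\infty$, and $w=d\delta$ otherwise. Put $\beta=M(d\delta)^{-1/\alpha}$ and $N=w/(d\delta)\ge1$. Let $\zeta$ equal $1$ with probability $1/3$ and $-1/2$ with probability $2/3$, so that
\[
\E\zeta=0,\qquad\E\zeta^2=\tfrac12,\qquad\E\zeta^3=\tfrac14,\qquad\E\zeta^4\le\tfrac12 .
\]
With probability $w$, let $T_\eta$ be $\beta\zeta$ times an independent, uniformly chosen coordinate vector. Otherwise let $T_\eta=0$. Then $\|T_\eta\|_{L^\alpha}\le M$.

Fix a coordinate and divide it by $\beta\sqrt{2\delta}$. Under $p^*=\mathcal N(0,\frac{\beta^2w}{2d}I)$, the result is $G\sim\mathcal N(0,N/4)$. Under $\hat p$, it has the law of $A=\sum_{j\ge0}(1-\delta)^j\zeta_j$, where the $\zeta_j$ are iid, equal to a copy of $\zeta$ with probability $N\delta$ and to $0$ otherwise. Summing geometric series,
\[
\E A^2\le N/2,\qquad \E A^3\ge N/12,\qquad \E A^4\le3(\E A^2)^2+N/2\le\tfrac54N^2 .
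\]
Since $|A^3-G^3|\le\frac32|A-G|(A^2+G^2)$, every coupling satisfies
\[
\frac N{12}\le\E[A^3-G^3]\le\tfrac32\|A-G\|_{L^2}\big(\|A^2\|_{L^2}+\|G^2\|_{L^2}\big)\le3N\|A-G\|_{L^2}.
\]
Thus $\|A-G\|_{L^2}\ge1/36$. Summing squares over the coordinates gives $W_2(\hat p,p^*)\ge\beta\sqrt{2d\delta}/36\ge\beta\sqrt{d\delta}/26$.
\end{proof}

\subsection{Proof of Results for Inhomogeneous Noise}

We use the stationary case of the superposition principle of Figalli \cite{figalli} and Trevisan \cite[Theorem 2.5]{trevisan}. Let $\nu$ be a distribution, $\tilde b$ a Borel vector field, and $\tilde\sigma$ a Borel field of positive semidefinite matrices. Suppose that $\int(|\tilde b|+\|\tilde\sigma\|_F^2)\,d\nu<\infty$ and
\begin{equation}\label{e:fp}
\int\Big(\langle\tilde b,\nabla f\rangle+\langle\tilde\sigma^2,\nabla^2f\rangle\Big)d\nu=0\qquad\text{for all }f\in C_c^2(\R^d).
\end{equation}
Then, on any finite time interval, the associated martingale problem has a solution with all marginals equal to $\nu$. Equivalently, $dY_t=\tilde b(Y_t)dt+\sqrt2\,\tilde\sigma(Y_t)dB_t$ has a weak solution with $Y_t\sim\nu$ for all $t$.

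\begin{proof}[Proof of Theorem~\ref{t:main}]
The map $\Phi_\delta$ is a strict contraction of the complete space $(\mathcal P_2,W_2)$, so $\hat p$ exists and is unique. Lemma~\ref{l:stability} in Appendix~\ref{s:aux} gives the same for $p^*$. We may assume $M>0$, since the case $M=0$ follows by letting $M\downarrow0$.

Apply Theorem~\ref{t:structure} below to $\mu=\hat p$, and let $Y_t\sim\nu$ be the process given by the superposition principle. By \eqref{e:structure}, it satisfies the hypotheses of Lemma~\ref{l:stability} with $e_1=CL\Delta$ and $e_2=C\sqrt L\Delta$. That lemma, with $p=p^*$, gives for every $t$
\[
W_2^2(\nu,p^*)\le e^{-\lambda t/2}W_2^2(\nu,p^*)+C(\kappa^2+\kappa)\Delta^2 .
\]
Let $t\to\infty$. Since $W_2(\hat p,\nu)\le C\Delta$ and $\kappa\ge1/2$, we obtain \eqref{e:main1}. Finally,
\[
W_2(p_k,p^*)\le e^{-\lambda\delta k}W_2(p_0,\hat p)+W_2(\hat p,p^*)\le e^{-\lambda\delta k}W_2(p_0,p^*)+2W_2(\hat p,p^*),
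\]
which gives \eqref{e:main2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:growth}]
If $c$ is small enough, then $8\ell\sqrt{L\delta}\le1$ and $544\,\ell\kappa L\delta\le1$. Lemma~\ref{l:moments} in Appendix~\ref{s:moments} then applies with $n=\ell$. Since $|T_\eta(x)|^2\le2L(1+|x|^2)$, the moment condition of Theorem~\ref{t:main} holds with
\[
\alpha=2\ell,\qquad M=C\sqrt L\big(\kappa+c_\sigma\sqrt{\ell/\lambda}\big).
\]
Also $(dL\delta)^{-1/\alpha}\le\sqrt e$. Substituting into \eqref{e:main1} proves the first claim. For the second, choose $\delta$ so that the last term of \eqref{e:main2} is at most $\epsilon/2$, and take $k\ge\frac1{\lambda\delta}\log\frac{2W_2(p_0,p^*)}\epsilon$.
\end{proof}

The next theorem is the core of the argument. It does not use contraction.

\begin{theorem}\label{t:structure}
Let Assumption~\ref{a:lip} hold, and let $\mu\in\mathcal P_2$ be invariant for \eqref{e:chain}. Suppose that $\|T_\eta(X)\|_{L^\alpha}\le M$ for $X\sim\mu$ independent of $\eta$, where $M>0$ and $\alpha\in(2,\infty]$. Then there are $\nu\in\mathcal P_2$, $\tilde b$ and $\tilde\sigma$ that satisfy \eqref{e:fp} and
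\begin{equation}\label{e:structure}
W_2(\mu,\nu)\le C\Delta,\qquad
\int|\tilde b+\nabla U|^2d\nu\le CL^2\Delta^2,\qquad
\int\|\tilde\sigma(y)-\sigma_y\|_F^2\,\nu(dy)\le CL\Delta^2 .
\end{equation}
\end{theorem}

We first describe the smoothing kernel. For $s>0$, let
\[
\hat g(\xi):=\prod_{i=1}^d\sqrt s\,\cos(\pi s\xi_i/2)\,\mathbf 1\{|\xi_i|\le1/s\},
\]
let $g$ be its unitary inverse Fourier transform, and put $S:=g^2$. The function $g$ is real, bounded and analytic, with $\|g\|_{L^2}=1$. So $S$ is a bounded probability density that is positive almost everywhere. Throughout, $Z\sim S$ is independent of all other variables, and $\Xi$ has density $\hat g^2$. The coordinates of $\Xi$ are independent, symmetric and bounded by $1/s$. By Plancherel's theorem,
\begin{equation}\label{e:Z}
\E|Z|^2=\int|\nabla\hat g|^2=\frac{\pi^2}4ds^2,\qquad
\|g(\cdot-v)-g\|_{L^2}^2=\E|e^{i\langle\Xi,v\rangle}-1|^2\le\frac{|v|^2}{s^2}.
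\end{equation}
Since $\sqrt S=|g|$ and $H^2$ is jointly convex, any two jointly distributed random vectors $A,A'$ satisfy
\begin{equation}\label{e:shift}
H^2\big(\Law(A+Z),\Law(A'+Z)\big)\le\E|A-A'|^2/s^2 .
\end{equation}
Finally, let $\omega(v):=\mathbb P(|\langle\Xi,v\rangle|>1)^{1/2}$. A union bound, Hoeffding's inequality and the bound $|\Xi|\le\sqrt d/s$ give, respectively,
\begin{equation}\label{e:omega}
\omega(v+v')\le\omega(2v)+\omega(2v'),\qquad
\omega(v)\le\sqrt2\,e^{-s^2/(4|v|^2)},\qquad
\omega(v)=0\ \text{ if }d|v|^2\le s^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:structure}]
Set
\[
\tau:=dL\delta,\qquad K:=\min\{\alpha,d\},\qquad\beta:=M\tau^{-1/\alpha},\qquad s^2:=32K\delta\beta^2 .
\]
Then $\Delta^2=Kd\delta\beta^2$, so
\begin{equation}\label{e:scales}
\beta^2\tau\le L\Delta^2,\qquad\E|Z|^2=8\pi^2\Delta^2 .
\end{equation}
Let $X\sim\mu$, $\eta$, $Z$ and $R$ be independent, where $R$ has density $2(1-r)$ on $[0,1]$. Abbreviate $T=T_\eta(X)$ and $h=h_\eta(X)$, and put
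\[
V:=h/\sqrt{2\delta},\qquad Y:=X+Z,\qquad Y':=X+Rh+Z .
\]
Let $\nu$ be the law of $Y$ and $\rho_0$ its density. The first bound in \eqref{e:structure} follows from \eqref{e:scales}. Given $\theta:=(\eta,R)$, the density of $Y'$ is
\[
\rho_\theta(y):=\int S\big(y-x-Rh_\eta(x)\big)\,\mu(dx).
\]
Both $\rho_0$ and $\rho_\theta$ are positive almost everywhere.

\textbf{Step 1: moments.} If $\alpha<\infty$, then $\E(|T|/\beta)^\alpha\le\tau$. If $\alpha=\infty$, then $|T|\le\beta$. In both cases,
\begin{equation}\label{e:tails}
\mathbb P(|T|>\beta)\le\tau,\qquad\E(|T|-\beta)_+^2\le\beta^2\tau,\qquad
L\delta\,\E|T|^2\le2L\delta\beta^2(1+\tau)\le3\beta^2\tau .
\end{equation}
The function $U$ has at most quadratic growth, and $X+h\sim\mu$. Hence
\[
0=\E[U(X+h)-U(X)]\le-\delta\,\E|\nabla U(X)|^2+\tfrac L2\E|h|^2,\qquad
\E|h|^2=\delta^2\E|\nabla U(X)|^2+2\delta\,\E|T|^2 .
\]
It follows that $\E|\nabla U(X)|^2\le2L\,\E|T|^2$ and $\E|h|^2\le3\delta\,\E|T|^2$. By \eqref{e:tails},
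\begin{equation}\label{e:drift}
\delta\,\E|\nabla U(X)|^2\le6\beta^2\tau,\qquad L\,\E|h|^2\le9\beta^2\tau .
\end{equation}

\textbf{Step 2: the stationary equation.} Let $f\in C_c^2$. Since $Y+h=F_\eta(X)+Z$ has law $\nu$, Taylor's formula with integral remainder gives
\[
0=\tfrac1\delta\,\E[f(Y+h)-f(Y)]=-\E\langle\nabla U(X),\nabla f(Y)\rangle+\E\langle VV^T,\nabla^2f(Y')\rangle .
\]
Here we used $\E[T\mid X,Z]=0$. This identity is \eqref{e:fp} with
\[
\tilde b(y):=-\E[\nabla U(X)\mid Y=y],\qquad
\tilde\sigma(y)^2:=\frac{\E\big[VV^T\,S(y-X-Rh)\big]}{\rho_0(y)} .
\]
By Jensen's inequality, $\int|\tilde b+\nabla U|^2d\nu\le\E|\nabla U(Y)-\nabla U(X)|^2\le L^2\E|Z|^2$. This proves the second bound in \eqref{e:structure}.

\textbf{Step 3: $\rho_\theta$ is close to $\rho_0$.} For each fixed $\eta$, apply Lemma~\ref{l:fraction} below to $h_\eta$, and then average over $\theta$:
\[
\E H^2(\rho_\theta,\rho_0)\le C\Big(\E H^2\big((F_\eta)_\#\mu,\mu\big)+\frac{4L\delta\,\E|h|^2}{s^2}+\E\,\omega(h)\Big).
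\]
The first term in the parentheses is at most $11\tau$ by Lemma~\ref{l:entropy} below. The second is at most $2\tau$ by \eqref{e:drift}. For the third, \eqref{e:omega} gives $\omega(h)\le\omega(2\delta\nabla U(X))+\omega(\sqrt{8\delta}\,T)$. Using $e^{-u}\le1/u$ and \eqref{e:drift},
\[
\E\,\omega(2\delta\nabla U(X))\le16\sqrt2\,\delta^2\,\E|\nabla U(X)|^2/s^2\le5\tau .
\]
If $K=d$, then $\omega(\sqrt{8\delta}\,T)\le\mathbf 1\{|T|>\beta\}$ by the last part of \eqref{e:omega}. If $K=\alpha$, then the inequality $e^{-u^2}\le1/u$ gives
\[
\omega(\sqrt{8\delta}\,T)\le\sqrt2\,e^{-\alpha\beta^2/|T|^2}\le\sqrt2\,(|T|/\beta)^\alpha .
\]
In either case the expectation is at most $\sqrt2\,\tau$. Therefore
\begin{equation}\label{e:hell}
\E H^2(\rho_\theta,\rho_0)\le C\tau .
\end{equation}

\textbf{Step 4: the diffusion matrix.} For almost every $y$, define a new joint law for $(\theta,X)$ as follows. The variable $\theta$ keeps its distribution, and given $\theta$, the variable $X$ has law $S(y-x-Rh_\eta(x))\mu(dx)/\rho_\theta(y)$. Write $\E_y$ for the expectation under this law. By Fubini's theorem, every measurable $\varphi\ge0$ satisfies
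\begin{equation}\label{e:fubini}
\int\E_y\big[\rho_\theta(y)\varphi(\theta,X,y)\big]dy=\E\,\varphi(\theta,X,Y') .
\end{equation}
Under $\E_y$, the vectors $\sqrt{\rho_\theta(y)}\,V$ and $\sqrt{\rho_0(y)}\,T_\eta(y)$ have second moment matrices $\rho_0(y)\tilde\sigma(y)^2$ and $\rho_0(y)\sigma_y^2$. By Lemma~\ref{l:cov}.1 in Appendix~\ref{s:aux},
\[
\rho_0(y)\,\|\tilde\sigma(y)-\sigma_y\|_F^2\le2\,\E_y\big|\sqrt{\rho_\theta(y)}\,V-\sqrt{\rho_0(y)}\,T_\eta(y)\big|^2 .
\]
Let $\bar T_\eta(y)$ be the projection of $T_\eta(y)$ onto the ball $\{|v|\le\beta\}$. It is $\sqrt L$-Lipschitz in $y$. Split the vector on the right as
\[
\sqrt{\rho_\theta}\,\big(V-\bar T_\eta(y)\big)+\big(\sqrt{\rho_\theta}-\sqrt{\rho_0}\big)\bar T_\eta(y)+\sqrt{\rho_0}\,\big(\bar T_\eta(y)-T_\eta(y)\big).
\]
Integrating over $y$ and using \eqref{e:fubini},
\begin{equation}\label{e:three}
\int\|\tilde\sigma(y)-\sigma_y\|_F^2\,\nu(dy)\le6\Big(\E|V-\bar T_\eta(Y')|^2+\beta^2\,\E H^2(\rho_\theta,\rho_0)+\E\big(|T_\eta(Y)|-\beta\big)_+^2\Big).
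\end{equation}
The Lipschitz bounds give
\begin{align*}
|V-\bar T_\eta(Y')|&\le\sqrt{\delta/2}\,|\nabla U(X)|+(|T|-\beta)_++\sqrt L\,(|h|+|Z|),\\
\big(|T_\eta(Y)|-\beta\big)_+&\le(|T|-\beta)_++\sqrt L\,|Z| .
\end{align*}
By \eqref{e:tails}, \eqref{e:drift} and \eqref{e:hell}, the right side of \eqref{e:three} is at most $C(\beta^2\tau+L\,\E|Z|^2)$. By \eqref{e:scales}, this is at most $CL\Delta^2$.
\end{proof}

It remains to prove the two lemmas used in Step 3. The first says that an invariant distribution is nearly invariant under a typical single map $F_\eta$, even if it has no density.

\begin{lemma}\label{l:entropy}
Under Assumption~\ref{a:lip}, every $\mu\in\mathcal P_2$ that is invariant for \eqref{e:chain} satisfies
\[
\E\,\KL\big((F_\eta)_\#\mu\,\|\,\mu\big)\le11\,dL\delta .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:entropy}]
First let $\rho\in\mathcal P_2$ have a bounded density, so that its entropy is finite. By \eqref{e:theta}, $F_\eta$ is a bi-Lipschitz bijection of $\R^d$ with Jacobian determinant at least $2^{-d}$. Hence $\Phi_\delta(\rho)\in\mathcal P_2$ also has a bounded density, and by change of variables,
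\[
\Ent\big((F_\eta)_\#\rho\big)=\Ent(\rho)+\int\log\det(I+\nabla h_\eta)\,d\rho .
\]
For a matrix $A$ of operator norm at most $\vartheta\le1/2$,
\[
\log\det(I+A)=\sum_{j\ge1}\frac{(-1)^{j+1}}j\tr(A^j)\ge\tr A-d\vartheta^2 .
\]
By Rademacher's theorem and dominated convergence, $\E\tr\nabla h_\eta(x)=-\delta\tr\nabla^2U(x)\ge-dL\delta$ for almost every $x$. Since $\vartheta^2=4L\delta$ and $\Phi_\delta(\rho)$ is the average of the measures $(F_\eta)_\#\rho$, we get
\begin{equation}\label{e:balance}
\begin{aligned}
\E\,\KL\big((F_\eta)_\#\rho\,\|\,\Phi_\delta(\rho)\big)
&=\Ent(\Phi_\delta(\rho))-\E\,\Ent\big((F_\eta)_\#\rho\big)\\
&\le\Ent(\Phi_\delta(\rho))-\Ent(\rho)+5dL\delta .
\end{aligned}
\end{equation}

Now fix an integer $n$, and let $\gamma=e^{-6L\delta n}$, $\mu_0=\mu*\mathcal N(0,\gamma^2I)$ and $\mu_j=\Phi_\delta^j(\mu_0)$. We have
\[
\E|F_\eta(x)-F_\eta(y)|^2\le(1+2L\delta+\vartheta^2)|x-y|^2\le e^{6L\delta}|x-y|^2 .
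\]
Since $\mu$ is invariant, it follows that
\begin{equation}\label{e:near}
W_2^2(\mu_j,\mu)\le d\gamma^2e^{6L\delta j}\le d\,e^{-6L\delta n}\qquad(0\le j\le n).
\end{equation}
In particular, the second moment of $\mu_n$ is bounded uniformly in $n$, so $\Ent(\mu_n)\le B$ for some $B$ that does not depend on $n$. Also $\Ent(\mu_0)\ge\Ent(\mathcal N(0,\gamma^2I))\ge-6ndL\delta$. Summing \eqref{e:balance} over $\rho=\mu_0,\dots,\mu_{n-1}$, we find an index $j=j(n)<n$ with
\[
\E\,\KL\big((F_\eta)_\#\mu_j\,\|\,\mu_{j+1}\big)\le11\,dL\delta+B/n .
\]
As $n\to\infty$, \eqref{e:near} shows that $\mu_{j(n)+1}\to\mu$ and $(F_\eta)_\#\mu_{j(n)}\to(F_\eta)_\#\mu$ weakly. Relative entropy is jointly lower semicontinuous under weak convergence, so Fatou's lemma completes the proof.
\end{proof}

The second lemma passes from a whole step to a fraction of a step. It concerns a single deterministic map.

\begin{lemma}\label{l:fraction}
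Let $h:\R^d\to\R^d$ be $\vartheta$-Lipschitz, let $F(x)=x+h(x)$, and let $X\sim\mu\in\mathcal P_2$. For $r\in\R$, let $\rho_r$ be the density of $X+rh(X)+Z$. Then for all $r\in[0,1]$,
\[
H^2(\rho_r,\rho_0)\le C\Big(H^2(F_\#\mu,\mu)+\frac{\vartheta^2\,\E|h(X)|^2}{s^2}+\E\,\omega(h(X))\Big).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:fraction}]
\textbf{Step 1: integer steps.} For $j\in\mathbb Z$, let $\Psi_j(x)=x+jh(x)$, and let $\rho_j'$ be the density of $\Psi_j(F(X))+Z$. One Markov kernel sends $\mu$ to $\rho_j$ and $F_\#\mu$ to $\rho_j'$, so $H(\rho_j',\rho_j)\le H(F_\#\mu,\mu)$. Moreover,
\[
|\Psi_j(F(x))-\Psi_{j+1}(x)|=|j|\,|h(F(x))-h(x)|\le|j|\vartheta|h(x)| .
\]
By \eqref{e:shift}, $H(\rho_j',\rho_{j+1})\le|j|\vartheta\|h(X)\|_{L^2}/s$. The triangle inequality now gives
\begin{equation}\label{e:integer}
H(\rho_j,\rho_0)\le|j|\,H(F_\#\mu,\mu)+j^2\vartheta\,\|h(X)\|_{L^2}/s\qquad(j\in\mathbb Z).
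\end{equation}

\textbf{Step 2: sampling.} Fix a real Schwartz function $\chi$ on $\R$ whose transform $\int\chi(t)e^{-iut}dt$ equals $1$ for $|u|\le2$ and $0$ for $|u|\ge3$. Put $c_j=\chi(r-j)$. Then $\sum_j(1+j^4)|c_j|\le C$, uniformly over $r\in[0,1]$. Since $2\pi-2>3$, Poisson summation gives
\begin{equation}\label{e:poisson}
\sum_{j\in\mathbb Z}c_je^{iuj}=e^{iur}\qquad(|u|\le2).
\end{equation}
In particular, $\sum_jc_j=1$.

For $v\in\R^d$, let $g_v$ be the inverse Fourier transform of $\hat g(\xi)\mathbf 1\{|\langle\xi,v\rangle|\le1\}$, and let $S_v=g_v^2$. The Fourier transform of $S_v$ is integrable and supported in $\{|\langle\xi,v\rangle|\le2\}$. By \eqref{e:poisson},
\[
S_v(z-rv)=\sum_jc_jS_v(z-jv)\qquad\text{for all }z .
\]
Also $\|S-S_v\|_{L^1}\le\|g-g_v\|_{L^2}\|g+g_v\|_{L^2}\le2\omega(v)$. Hence
\[
\Big\|S(\cdot-rv)-\sum_jc_jS(\cdot-jv)\Big\|_{L^1}\le C\omega(v).
\]
Take $v=h(x)$, translate by $x$, and integrate against $\mu(dx)$. We obtain
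\begin{equation}\label{e:sample}
\rho_r-\rho_0=\sum_jc_j(\rho_j-\rho_0)+\mathcal E,\qquad\|\mathcal E\|_{L^1}\le C\,\E\,\omega(h(X)).
\end{equation}

\textbf{Step 3: back to the Hellinger distance.} The $c_j$ may be negative, so we cannot use the convexity of $H^2$ directly. For integrable $u$, define
\[
Q(u):=\int\frac{u^2}{\rho_0+|u|}\le\|u\|_{L^1}.
\]
For $a>0$, the function $\phi(t)=t^2/(a+|t|)$ is even and convex, since $\phi''(t)=2a^2/(a+|t|)^3$. It satisfies $\phi(At)\le A^2\phi(t)$ for $A\ge1$. As $\sum_j|c_j|\ge1$, Jensen's inequality gives
\begin{equation}\label{e:Q}
Q(u+u')\le2Q(u)+2Q(u'),\qquad
Q\Big(\sum_jc_ju_j\Big)\le\Big(\sum_j|c_j|\Big)\sum_j|c_j|\,Q(u_j).
\end{equation}
Let $\rho$ be any density and put $\bar\rho=\max\{\rho,\rho_0\}$. Then $\rho_0+|\rho-\rho_0|\in[\bar\rho,2\bar\rho]$ and $(\sqrt\rho+\sqrt{\rho_0})^2\in[\bar\rho,4\bar\rho]$. Since $H^2(\rho,\rho_0)=\int(\rho-\rho_0)^2/(\sqrt\rho+\sqrt{\rho_0})^2$, this gives
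\[
\tfrac12H^2(\rho,\rho_0)\le Q(\rho-\rho_0)\le4H^2(\rho,\rho_0).
\]
Combining these bounds with \eqref{e:sample} and \eqref{e:Q},
\[
H^2(\rho_r,\rho_0)\le C\sum_j|c_j|\,H^2(\rho_j,\rho_0)+C\,\E\,\omega(h(X)).
\]
The lemma follows from \eqref{e:integer} and $\sum_j(1+j^4)|c_j|\le C$.
\end{proof}

\section{Conclusion and Future Directions}

For contractive processes with Lipschitz coefficients, the steady-state diffusion approximation needs neither ellipticity nor regularity of $p^*$. Its worst-case error under a moment of finite order $\alpha$ is of order $(d\delta)^{1/2-1/\alpha}$. Two questions remain.
\begin{enumerate}
\item For bounded noise, Corollary~\ref{c:bounded} exceeds the lower bound by the factor $\min\{d,\log\frac1{dL\delta}\}^{1/2}$. This factor enters only through the width $s$ of the kernel, and we do not know whether it is necessary. We also make no claim that the dependence on $\kappa$ is optimal.
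\item Assumption~\ref{a:contract} excludes nonconvex potentials, but Theorem~\ref{t:structure} does not use it. Any estimate that controls the invariant distribution of \eqref{e:sde} under the perturbations in \eqref{e:structure} would therefore give a rate in the nonconvex case.
\end{enumerate}

\appendix

\section{Auxiliary Lemmas for Theorem~\ref{t:main}}\label{s:aux}

The following two inequalities are due to Araki and Yamagami \cite{araki} and to Gelbrich \cite{gelbrich}, respectively. Neither requires invertible matrices.

\begin{lemma}\label{l:cov}
Let $\xi,\xi'$ be square integrable random vectors on one probability space. Let $\Sigma=(\E\xi\xi^T)^{1/2}$ and $\Sigma'=(\E\xi'\xi'^T)^{1/2}$. Then:
\begin{enumerate}
\item $\|\Sigma-\Sigma'\|_F^2\le2\,\E|\xi-\xi'|^2$;
\item $\min_O\|\Sigma-\Sigma'O\|_F^2\le\E|\xi-\xi'|^2$, where $O$ ranges over the orthogonal matrices.
\end{enumerate}
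\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:cov}]
The Araki--Yamagami inequality states that Hilbert--Schmidt operators $A,B$ satisfy
\[
\|(A^*A)^{1/2}-(B^*B)^{1/2}\|_{HS}\le\sqrt2\,\|A-B\|_{HS}.
\]
The first claim is the case of the operators $Av=\langle\xi,v\rangle$ and $Bv=\langle\xi',v\rangle$ from $\R^d$ to $L^2$.

For the second claim, use pseudoinverses to write $\xi=\Sigma u$ and $\xi'=\Sigma'u'$ with $\E uu^T\preceq I$ and $\E u'u'^T\preceq I$. By Cauchy--Schwarz, $J=\E u'u^T$ has operator norm at most $1$. By the singular value decomposition,
\[
\E\langle\xi,\xi'\rangle=\tr(\Sigma\Sigma'J)\le\max_O\tr(\Sigma\Sigma'O).
\]
Expanding the squares on both sides of the claim finishes the proof.
\end{proof}

Define $D(x,y):=\min_O\|\sigma_x-\sigma_yO\|_F$. By Lemma~\ref{l:cov} and Assumption~\ref{a:lip},
\begin{equation}\label{e:sigmalip}
\|\sigma_x-\sigma_y\|_F\le\sqrt{2L}\,|x-y|,\qquad D(x,y)\le\sqrt L\,|x-y| .
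\end{equation}
In particular, \eqref{e:sde} has Lipschitz coefficients and is well posed. Let $pP_t$ denote the law at time $t$ of its solution started from $p$.

\begin{lemma}\label{l:stability}
Let Assumptions~\ref{a:lip} and~\ref{a:contract} hold. Let $(Y_t)_{t\le t_*}$ be an It\^o process with $\E|Y_0|^2<\infty$ and
\[
dY_t=\big(-\nabla U(Y_t)+u_t\big)dt+\sqrt2\,\big(\sigma_{Y_t}+\Gamma_t\big)dB_t,\qquad\E|u_t|^2\le e_1^2,\quad\E\|\Gamma_t\|_F^2\le e_2^2 .
\]
Then for all $p\in\mathcal P_2$ and $t\le t_*$,
\[
W_2^2(\Law(Y_t),pP_t)\le e^{-\lambda t/2}\,W_2^2(\Law(Y_0),p)+\frac{4(e_1+2\sqrt L\,e_2)^2}{\lambda^2}+\frac{4e_2^2}\lambda .
\]
In particular, \eqref{e:sde} has a unique invariant distribution in $\mathcal P_2$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:stability}]
Apply Assumption~\ref{a:contract} to the point masses at $x$ and $y$. Since the noise is centered,
\begin{equation}\label{e:points}
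\big|x-y-\delta(\nabla U(x)-\nabla U(y))\big|^2+2\delta\,W_2^2\big(\Law(T_\eta(x)),\Law(T_\eta(y))\big)\le e^{-2\lambda\delta}|x-y|^2 .
\end{equation}
By Lemma~\ref{l:cov}.2 and \eqref{e:kappa}, this implies
\begin{equation}\label{e:dissip}
-2\langle x-y,\nabla U(x)-\nabla U(y)\rangle+2D(x,y)^2\le-\lambda|x-y|^2 .
\end{equation}

Enlarging the probability space by independent randomness, let $x(0)\sim p$ be optimally coupled with $Y_0$. Fix a grid $0=t_0<t_1<\dots<t_n=t_*$. On $[t_i,t_{i+1}]$, solve
\[
dx(t)=-\nabla U(x(t))\,dt+\sqrt2\,\sigma_{x(t)}O_i\,dB_t,
\]
where $O_i$ is a measurably chosen minimizer in the definition of $D(Y_{t_i},x(t_i))$. By L\'evy's characterization, the increments $O_i\,dB_t$ form a Brownian motion. So $x(\cdot)$ has the law of the solution of \eqref{e:sde} started from $p$, whatever the grid.

By \eqref{e:sigmalip}, for $t\in[t_i,t_{i+1})$,
\[
\|\sigma_{Y_t}-\sigma_{x(t)}O_i\|_F\le D(Y_t,x(t))+\zeta_t,\qquad
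\zeta_t:=2\sqrt{2L}\,\big(|Y_t-Y_{t_i}|+|x(t)-x(t_i)|\big).
\]
Both processes are continuous in $L^2$, and the law of each does not depend on the grid. Hence $e_2':=e_2+\sup_t\|\zeta_t\|_{L^2}$ tends to $e_2$ as the mesh tends to zero.

Let $w(t)=\E|Y_t-x(t)|^2$. By It\^o's formula, \eqref{e:dissip}, \eqref{e:sigmalip} and Cauchy--Schwarz, for almost every $t$,
\[
w'\le-\lambda w+2\sqrt w\,\big(e_1+2\sqrt L\,e_2'\big)+2(e_2')^2
\le-\frac\lambda2w+\frac2\lambda\big(e_1+2\sqrt L\,e_2'\big)^2+2(e_2')^2 .
\]
Gr\"onwall's inequality and the limit of vanishing mesh give the stated bound.

Taking $u=0$ and $\Gamma=0$ shows that each $P_t$ with $t>0$ is a strict contraction of $(\mathcal P_2,W_2)$. These maps commute, so they have a unique common fixed point.
\end{proof}

\section{Moment Bounds}\label{s:moments}

The following bound has no explicit dependence on $d$. The reason is that contraction controls the trace of the noise covariance, so $c_\sigma$ is needed only in the radial direction.

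\begin{lemma}\label{l:moments}
Suppose that Assumptions~\ref{a:lip} and~\ref{a:contract} and condition \eqref{e:growth} hold, and that $\nabla U(0)=0$. Let $n\ge1$ be a real number with $8n\sqrt{L\delta}\le1$ and $544\,n\kappa L\delta\le1$. Then
\[
\int(1+|x|^2)^n\,\hat p(dx)\le\Lambda^n,\qquad\Lambda:=56\kappa^2+64\,nc_\sigma^2/\lambda .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:moments}]
Fix $x$, and write $u=1+|x|^2$, $h=h_\eta(x)$ and $z=(2\langle x,h\rangle+|h|^2)/u$. Then $1+|F_\eta(x)|^2=u(1+z)$. By \eqref{e:growth}, $|h|\le2\sqrt{L\delta}\,(|x|+1)$, so $|h|^2\le8L\delta u$ and $|z|\le8\sqrt{L\delta}\le1/n$. Therefore
\begin{equation}\label{e:power}
(1+z)^n\le e^{nz}\le1+nz+n^2z^2 .
\end{equation}

Let $(A,B)$ be an optimal coupling of $T_\eta(x)$ and $T_\eta(0)$. Then $\|A-B\|_{L^2}\le\sqrt L|x|$ and $|B|\le\sqrt L$, so $\E|A|^2\le\E|A-B|^2+2L|x|+L$. By \eqref{e:points} with $y=0$, and by \eqref{e:kappa},
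\[
u\,\E z=|x-\delta\nabla U(x)|^2+2\delta\,\E|A|^2-|x|^2
\le\delta\big(-\lambda|x|^2+4L|x|+2L\big)\le\lambda\delta\Big(-\frac u2+14\kappa^2\Big).
\]
Next, $\E\langle x,h\rangle^2\le L^2\delta^2u^2+2\delta c_\sigma^2u$. Hence
\[
\E z^2\le\frac{8\,\E\langle x,h\rangle^2+2\,\E|h|^4}{u^2}\le136L^2\delta^2+\frac{16\delta c_\sigma^2}u\le\frac{\lambda\delta}{4n}+\frac{16\delta c_\sigma^2}u .
\]
Substituting these bounds into \eqref{e:power},
\[
\E\big(1+|F_\eta(x)|^2\big)^n\le u^n+\frac{n\lambda\delta}4u^{n-1}(\Lambda-u)\le\Big(1-\frac{\lambda\delta}4\Big)u^n+\frac{\lambda\delta}4\Lambda^n,
\]
where the last step uses Young's inequality $nu^{n-1}\Lambda\le(n-1)u^n+\Lambda^n$.

Start the chain at $x_0=0$. Since $\Lambda\ge1$, induction gives $\E(1+|x_k|^2)^n\le\Lambda^n$ for all $k$. The laws $p_k$ converge weakly to $\hat p$, so the bound passes to $\hat p$ by lower semicontinuity.
\end{proof}

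\end{document}
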